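# Can Unbounded Weights Make Up for Depth in Generative Models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generator only has to produce the right distribution, so it may choose its latent dimension and its transport map. Depth separations for functions therefore do not apply to it, and Lee et al. (2017) left the separation for distributions open. We prove this separation for Gaussian noise, with no restriction on the weights or on the latent dimension, and at the largest possible error. We give an explicit distribution on the unit sphere of $\mathbb R^d$ that a ReLU network with two hidden layers and polynomial size samples accurately. For every $\kappa<4/3$, any ReLU network with one hidden layer of width at most $\exp((\log d)^\kappa)$ stays at 2-Wasserstein distance at least $1-o(1)$ from it. It thus does asymptotically no better than the generator that always outputs zero. The lower bound extends to every distribution spread over exponentially many nearly orthogonal modes.

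## 1 Introduction

A neural generator represents a probability measure $\nu$ on $\mathbb R^d$ as the law $g_\#\gamma_p$ of $g(Z)$, where $Z\sim\gamma_p=\mathrm N(0,\mathrm{Id}_p)$. The simplest universal generators have one hidden layer:
$$g(z)=\sum_{i=1}^W a_i\,\sigma_i(w_i\cdot z),\qquad a_i\in\mathbb R^d,\quad |w_i|=1. \tag{1}$$
Scales and biases are absorbed in the activations $\sigma_i$, and an output bias counts as one neuron. We call such generators *shallow*.

Some functions are cheap with two hidden layers and very expensive with one (Eldan and Shamir, 2016). Distributions can behave differently. For instance, parity is hard for constant-depth Boolean circuits, yet a random string together with its parity can be sampled with each output reading two input bits. A lower bound for generation must exclude every map that approximately sends any $\gamma_p$ to $\nu$.

Lee et al. (2017, Section 4) separated Barron functions from compositions of two Barron functions, and stated the corresponding question for distributions as an open problem. Unrestricted weights add a second difficulty. Nearly parallel neurons with huge coefficients can cancel, so the width gives no control on the Barron norm or on the Lipschitz constant.

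**Contributions of the paper.** In Section 3 we show that, under every coupling, the output of a shallow generator of quasi-polynomial width is almost orthogonal to a sample from a highly multimodal measure. We deduce a depth separation for ReLU generators with arbitrary weights, an answer to the question of Lee et al. for a Gaussian base distribution, and lower bounds in other distances. The main tool against large weights is an entropy inequality that localizes a function in frequency using only the dimension of its space of derivatives. Complete proofs are in the supplementary.

## 2 Related Works

Depth separations for functions go back to Eldan and Shamir (2016) and Daniely (2017). Recent results include separations under the Gaussian measure (Bortolotto et al., 2026) and between all adjacent depths (Safran, 2026). Domingo-Enrich (2022) separates discriminators.

For generators, Bailey and Telgarsky (2018) count affine pieces when the latent dimension is fixed below the data dimension. Koehler et al. (2021) bound the depth of normalizing flows by counting parameters. Dogariu and Bruna (2026) prove width lower bounds, through a Hermite rank argument, for approximating one prescribed object, the denoising drift. We know of no published superpolynomial separation in which the transport map, the latent dimension and the weights are all free.

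Tanielian et al. (2020) and Salmona et al. (2022) pull the modes of the target back to the latent space and apply Gaussian isoperimetry to their preimages. We use this technique, in hypercontractive form, for low frequencies. It cannot give a separation by itself, since it only sees the Lipschitz constant. Lovett and Viola (2012) combined small-set expansion with the distance of a code to show that bounded-depth circuits cannot sample good codes. Our choice of target and inequality (S1) follow them. Sampling lower bounds for polynomials over finite fields were obtained by Khodabandeh and Shinkar (2026) and Zhong (2026).

We also borrow the space of partial derivatives (Nisan and Wigderson, 1997), radial isotropy (Forster, 2002), the square-root measurement (Hausladen and Wootters, 1994) and ball growing (Awerbuch, 1985). Our entropy inequality is a matrix analogue of the relation between information and estimation error in Gaussian channels (Guo et al., 2005; Eldan, 2020).

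## 3 Shallow generators and multimodal measures

We say that $\nu$ is *$n$-multimodal* if it is supported on a finite set $\mathcal C$ of unit vectors of $\mathbb R^d$ and
$$|x\cdot x'|\le 1/n\quad\text{for distinct }x,x'\in\mathcal C,\qquad \nu(\{x\})\le 2^{-n}\quad\text{for all }x\in\mathcal C .$$
Throughout, we fix $\kappa\in(1,4/3)$ and write
$$L=\exp((\log n)^\kappa),\qquad \delta=4n^{-1/100},\qquad \|g\|^2=\mathbb E|g(Z)|^2 .$$
A generator (1) is *admissible* if $W\le L$ and one of the following holds:

- **(a)** each $\sigma_i$ is piecewise affine with at most $L$ pieces;
- **(b)** each $\sigma_i$ is in $L^2(\gamma_1)$, and $g$ is $L$-Lipschitz.

Case (a) contains ReLU, leaky ReLU and threshold networks with arbitrary real weights. In case (b) the individual neurons may be arbitrarily large. Neither case restricts $p$ or $d$.

**Theorem 1.** *There is $n_0(\kappa)$ such that the following holds for $n\ge n_0$. Let $\nu$ be $n$-multimodal and let $g$ be admissible. Then for every coupling of $Z\sim\gamma_p$ and $X\sim\nu$,*
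$$\mathbb E\,|g(Z)\cdot X|\le\delta\,(1+\|g\|).$$

*Sketch of proof.* After a slight smoothing, $g$ and all its derivatives lie in a space of dimension $L^{O(1)}$. The entropy inequality shows that such a function only correlates with wave packets at $L^{O(1)}$ frequencies. It remains to show that $X$, viewed as a function of $Z$, has little energy at so few frequencies.

Frequencies near a low-dimensional subspace are handled by small-set expansion. The others can be made to point in well-spread directions. We then build local filters of low degree that sort them into lists shorter by a factor $n^{1/3}$. The filtered function is still, at each point, essentially a combination of few modes, so we can iterate until the lists are empty. ∎

### 3.1 Lower bounding the width of shallow generators

**Corollary 2.** *Under the assumptions of Theorem 1, $\mathbf W_2^2(g_\#\gamma_p,\nu)\ge1-3\delta$.*

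The constant $1$ is optimal, since $g=0$ attains it. Applying this bound to a small-bias code gives the separation.

**Corollary 3.** *Let $n$ be a large power of $2$ and $d=n^4$. There is an explicit $n$-multimodal measure $\nu_n$ on $\mathbb R^d$ with the following properties.*

1. *For every $\varepsilon\in(0,1]$, a ReLU network with hidden layers of widths $2n$ and $nd$, and weights and biases at most $2n/\varepsilon^2$, sends $\gamma_n$ to within $\varepsilon$ of $\nu_n$ in $\mathbf W_2$.*
2. *Every shallow ReLU generator of width at most $\exp((\log d)^\kappa)$ satisfies $\mathbf W_2^2(g_\#\gamma_p,\nu_n)\ge 1-3\delta$, whatever its weights and its latent dimension.*

We may also bound the norm and leave the width free. A map $g$ has *Barron constant* at most $P$ if $g(z)=g(0)+\int(e^{i\omega\cdot z}-1)\,\hat g(d\omega)$ with $\int|\omega|\,|\hat g|(d\omega)\le P$.

**Corollary 4.** *For $n,d$ as above, some composition of two maps with Barron constants $d^{O(1)}$ sends $\gamma_n$ to a measure $\nu_n'$ with the following property. Every $g:\mathbb R^p\to\mathbb R^d$ with Barron constant at most $\exp((\log d)^\kappa)$ satisfies $\mathbf W_2(g_\#\gamma_p,\nu'_n)\ge1-o(1)$.*

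### 3.2 Lower bounds on other distances between distributions

Weaker distances do not control the second moment of the generator, so it appears in the bounds.

**Corollary 5.** *Under the assumptions of Theorem 1, for every $s>0$,*
$$\mathbf W_1(g_\#\gamma_p,\nu)\ge1-\delta(1+\|g\|),$$
$$d_{\rm TV}\big(g_\#\gamma_p,\ \nu*\mathrm N(0,s^2\mathrm{Id}_d)\big)\ge1-2\delta(1+\|g\|)-e^{-1/(8s^2)} .$$

In particular, an admissible generator with bounded second moment is almost singular with respect to the Gaussian mixture $\nu_n*\mathrm N(0,\mathrm{Id}_d/d)$.

## 4 Discussion

Neither large weights nor additional noise can replace a second hidden layer at polynomial width. The continuity of the noise matters here: given uniform bits as input, one hidden layer samples $\nu_n$ exactly. The deeper generator spends its first layer turning Gaussians into bits, and Theorem 1 shows that no other use of the latent space avoids an extra layer.

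Our results have three limitations. The width bound is quasi-polynomial, and we do not know whether it can be made exponential. The bounds in $\mathbf W_1$ and total variation require a moderate second moment. Finally, the statements are asymptotic, and we did not optimize $n_0$.

## S1 Organization of the supplementary

Section S2 collects Gaussian tools. Section S3.1 bounds the energy of a multimodal function on few frequencies. Section S3.2 passes from a small space of derivatives to few frequencies. Sections S3.3 and S3.4 prove the theorem and its corollaries.

We set
$$N=\lceil L^{19}\rceil,\qquad M=9N,\qquad K=\lceil\sqrt{\log M}\rceil .$$
The integer $n$ is always large, and asymptotic notation is uniform in everything except $\kappa$. Note that $M^{1/K}$ and $(\log n)^{O(K)}$ are $n^{o(1)}$.

## S2 Gaussian preliminaries

Functions take values in finite-dimensional complex Hilbert spaces. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\gamma)$ with $\gamma=\gamma_p$, and $u$ is a standard Gaussian vector. Let $e_\lambda(z)=e^{i\lambda\cdot z}$. Let $J_k$ be the projection on the Hermite polynomials of degree $k$, and let
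$$T_rf(z)=\sum_kr^kJ_kf(z)=\mathbb E_uf(rz+\sqrt{1-r^2}\,u).$$
We use the following standard facts (Janson, 1997; Bargmann, 1961).

**(G1) Hypercontractivity.** We have $\|T_rf\|_{q'}\le\|f\|_q$ if $1<q\le q'$ and $r^2\le(q-1)/(q'-1)$. Hence, for $q\in(1,2]$,
$$\|J_kf\|\le(q-1)^{-k/2}\|f\|_q,\qquad \langle T_rf,f\rangle\le\|f\|_{1+r}^2\le\gamma(f\neq0)^{(1-r)/2}\|f\|^2 .$$

**(G2) Hermite calculus.** We have $\partial_jT_r=rT_r\partial_j$ and $\|\nabla^jf\|^2=\sum_{k\ge j}\frac{k!}{(k-j)!}\|J_kf\|^2$. Let $h_k$ be the normalized Hermite polynomials. For unit vectors $w,w'$, real $y$ and $c^2+s^2=1$,
$$\langle h_k(w\cdot{}),h_k(w'\cdot{})\rangle=(w\cdot w')^k,\qquad J_ke_{yw}=e^{-y^2/2}\frac{(iy)^k}{\sqrt{k!}}\,h_k(w\cdot{}),$$
$$h_k(cz+su)=\sum_l\binom kl^{1/2}c^{k-l}s^l\,h_{k-l}(z)h_l(u).$$

**(G3) Segal–Bargmann isometry.** Let $\zeta$ be a standard complex Gaussian vector, with $\mathbb E|\zeta_j|^2=1$. Then
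$$\mathbb E_\zeta\big|\mathbb E_uf(u)e^{\zeta\cdot u-\zeta\cdot\zeta/2}\big|^2=\|f\|^2.$$

**(G4) Weyl operators.** For $\alpha=a+i\lambda\in\mathbb C^p$, the operator
$$U_\alpha f(z)=e^{i\lambda\cdot z+a\cdot z-|a|^2}f(z-2a)$$
is unitary, and $\nabla U_\alpha=U_\alpha(\nabla+\alpha)$. Up to unimodular constants, $U_\alpha^*U_{\alpha'}=U_{\alpha'-\alpha}$, and the unitary $\sum_k(-i)^kJ_k$ conjugates $U_\alpha$ to $U_{-i\alpha}$.

For $D\ge2$, the *energy of $G$ at $\alpha$* is
$$\mathcal E_\alpha^D(G)=\langle T_{1-1/D}U_\alpha^*G,\,U_\alpha^*G\rangle .$$
For a finite set of real frequencies $\Lambda\subset\mathbb R^p$ we write $\mathcal E^D_\Lambda=\sum_{\lambda\in\Lambda}\mathcal E^D_{i\lambda}$. In the proofs, $r=1-1/D$ unless stated otherwise.

**Lemma S1.** *If the points of a finite set $\mathcal A\subset\mathbb C^p$ have pairwise squared distances at least $8D\log|\mathcal A|$, then $\sum_{\alpha\in\mathcal A}\mathcal E^D_\alpha(G)\le2\|G\|^2$.*

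*Proof.* Let $\varphi$ be the density of $\gamma$, let $q=1+1/r$ and let $\alpha=a+i\lambda$. By Hölder's inequality,
$$|\langle U_\alpha f,h\rangle|\le\int|f(z-2a)|\,|h(z)|\sqrt{\varphi(z-2a)\varphi(z)}\,dz\le\|f\|_q\|h\|_q\,\big(e^{-|a|^2/2}\big)^{1-2/q}.$$
Since $1-2/q\ge1/(2D)$, (G1) gives $\|T_{\sqrt r}U_\alpha T_{\sqrt r}\|_{\rm op}\le e^{-|a|^2/(4D)}$. By (G4) the same bound holds with $\lambda$ in place of $a$. This norm is therefore at most $e^{-|\alpha|^2/(8D)}$.

Put $P_\alpha=T_{\sqrt r}U_\alpha^*$. The operator $\sum_\alpha P_\alpha^*P_\alpha$ has the same norm as the block matrix $(P_\alpha P_{\alpha'}^*)$. Its diagonal blocks have norm at most $1$ and its other blocks have norm at most $1/|\mathcal A|$. ∎

**Lemma S2.** *If $h$ is a polynomial of degree at most $k$ and $D\ge1+(\sqrt k+|\alpha-\alpha'|)^2$, then $|\langle U_{\alpha'}h,G\rangle|^2\le e\|h\|^2\,\mathcal E_\alpha^D(G)$.*

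*Proof.* Let $f=U_\alpha^*U_{\alpha'}h$. By (G4) and (G2),
$$\|\nabla^jf\|=\|(\nabla+\alpha'-\alpha)^jh\|\le(D-1)^{j/2}\|h\|.$$
Since $1/r-1=1/(D-1)$, we get
$$\sum_lr^{-l}\|J_lf\|^2=\sum_j\frac{(1/r-1)^j}{j!}\|\nabla^jf\|^2\le e\|h\|^2 .$$
Now apply the Cauchy–Schwarz inequality to $\langle f,U_\alpha^*G\rangle$. ∎

## S3 Proofs of the theoretical results

### S3.1 Multimodal functions have little energy on few frequencies

A *field* is a family $\Phi=(\Phi_x)_{x\in\mathcal C}$ of scalar functions in $L^2(\gamma)$. It is *$\mu$-small* if $\gamma(\Phi_x\ne0)\le\mu$ for all $x$. Put
$$G_\Phi=\sum_x\Phi_x\,x,\qquad\|\Phi\|_*=\Big\|\sum_x|\Phi_x|\Big\| .$$
Then $\|G_\Phi\|\le\|\Phi\|_*$ and $\sum_x\|\Phi_x\|^2\le\|\Phi\|_*^2$. If $T$ is a Markov operator preserving $\gamma$, the near-orthogonality of $\mathcal C$ gives
$$|\langle TG_\Phi,G_\Phi\rangle|\le\sum_x\langle T|\Phi_x|,|\Phi_x|\rangle+\frac1n\|\Phi\|_*^2. \tag{S1}$$

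**Proposition S3.** *Let $2\le D\le n^{1/40}$. Let $\Lambda\subset\mathbb R^p$ consist of at most $M$ points of norm at most $M$, with pairwise squared distances at least $64D\log M$. Then every $2^{-n}$-small field satisfies*
$$\mathcal E^D_\Lambda(G_\Phi)\le n^{-1/5+o(1)}\|\Phi\|_*^2.$$

The proof uses three lemmas about filters. Let $S$ be a positive semidefinite matrix with $s^2:=\|S\|_{\rm op}^2\le1/2$, and let $C=(\mathrm{Id}-S^2)^{1/2}$. For a scalar $\phi\in L^2(\gamma)$ define
$$G^\phi(z)=\mathbb E_u\big[G(Cz+Su)\overline{\phi(u)}\big].$$
A finite family $(\phi_j)$ is *Bessel* if $\sum_j|\langle f,\phi_j\rangle|^2\le\|f\|^2$ for all $f$. The first lemma says that a filter acts on a wave packet almost as a scalar.

**Lemma S4.** *Let $(\phi_j)$ be Bessel. Let $\Lambda$ have at most $M$ points, with pairwise squared distances at least $32D\log M$, and let $\Lambda_j\subset\Lambda$. Then*
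$$\sum_j\sum_{\lambda\in\Lambda_j}|\langle e_{S\lambda},\phi_j\rangle|^2\,\mathcal E^D_{i\lambda}(G)\le2\sum_j\mathcal E^D_{C\Lambda_j}(G^{\phi_j})+20s^2D\|G\|^2 .$$

*Proof.* Fix $\lambda$ and let $f=e_{-\lambda}G$. Let $\Delta(z,u)$ be the result of applying $T_{\sqrt r}$, in the variable $z$, to $f(Cz+Su)-f(z)$. Then
$$T_{\sqrt r}(e_{-C\lambda}G^{\phi_j})-\langle e_{S\lambda},\phi_j\rangle\,T_{\sqrt r}f=\mathbb E_u\big[\Delta(\cdot,u)e_{S\lambda}(u)\overline{\phi_j(u)}\big].$$
By the Bessel property, the squared norms of these differences sum to at most $\|\Delta\|^2$.

Expand $f$ in product Hermite polynomials in an eigenbasis of $S$. Let $s_l,c_l$ be the eigenvalues of $S,C$. By (G2), distinct multi-indices contribute orthogonal terms to $\Delta$. A multi-index $(k_l)$ of total degree $k$ has its squared coefficient multiplied by
$$\prod_l(rc_l^2+s_l^2)^{k_l}-2r^k\prod_lc_l^{k_l}+r^k\ \le\ (r+s^2/D)^k-r^k+2ks^2r^k .$$
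This is at most $3ks^2(1-\frac1{2D})^k\le5s^2D(1-\frac1{4D})^k$. Thus $\|\Delta\|^2\le5s^2D\,\mathcal E^{4D}_{i\lambda}(G)$.

To conclude, use $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, sum over $\lambda$, and apply Lemma S1 with parameter $4D$. ∎

The second lemma says that filters of low degree nearly preserve fields.

**Lemma S5.** *Let $(\phi_j)$ be a Bessel family in the range of $J_k$, and let $\Phi$ be $\mu$-small. Then $(G_\Phi)^{\phi_j}=G_{\Phi^j}+E_j$, where each field $\Phi^j$ is $n^4\mu$-small and*
$$\sum_j\|\Phi^j\|_*^2\le e^4(2\log n)^k\|\Phi\|_*^2,\qquad\sum_j\|E_j\|^2\le\frac{2\cdot3^k}{n}\|\Phi\|_*^2 .$$

*Proof.* Fix $z$. Put $f_x(u)=\Phi_x(Cz+Su)$ and $m(z)=\|\sum_x|f_x|\|$. Then $\mathbb E\,m^2=\|\Phi\|_*^2$, $\sum_x\|f_x\|_1\le m$ and $\sum_x\|f_x\|^2\le m^2$.

Call $x$ *heavy at $z$* if $\|f_x\|_1>m/n^2$. Set $\Phi_x^j(z)=\langle f_x,\phi_j\rangle$ if $x$ is heavy, and $\Phi^j_x(z)=0$ otherwise. For a heavy $x$, Cauchy–Schwarz gives $\gamma(f_x\ne0)\ge n^{-4}$. The average of $\gamma(f_x\ne0)$ over $z$ is at most $\mu$. By Markov's inequality, $\Phi^j$ is $n^4\mu$-small.

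Let $q=1+1/(2\log n)$. A heavy $x$ has $\|f_x\|\le n^2\|f_x\|_1$, so interpolation gives $\|f_x\|_q\le e^2\|f_x\|_1$. By Minkowski's inequality and (G1),
$$\Big(\sum_j\Big(\sum_x|\Phi_x^j(z)|\Big)^2\Big)^{1/2}\le\sum_{x\text{ heavy}}\|J_kf_x\|\le e^2(2\log n)^{k/2}m .$$

Let $H=\sum_{x\text{ not heavy}}f_x\,x$. By (S1), (G1) and $\|f\|_{4/3}^2\le\|f\|_1\|f\|$,
$$\sum_j|E_j(z)|^2\le\|J_kH\|^2\le3^k\langle T_{1/3}H,H\rangle\le3^k\Big(\sum_{x\text{ not heavy}}\|f_x\|_1\|f_x\|+\frac{m^2}n\Big).$$
Since $\sum_{x\text{ not heavy}}\|f_x\|_1^2\le m^2/n^2$, the last sum is at most $m^2/n$ by Cauchy–Schwarz. Integrating over $z$ proves both bounds. ∎

The third lemma builds filters that recognize directions.

**Lemma S6.** *Let $(w_i)$ be at most $M$ unit vectors, let $(\pi_i)$ be a probability vector, and let $\theta=M^{-1/K}$. There are $k<K$ and a Bessel family $(\phi_j)$ in the range of $J_k$, with the same index set, such that*
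$$\sum_{i,j:\ (w_i\cdot w_j)^2\ge\theta/2}\pi_i\,|\langle h_k(w_i\cdot{}),\phi_j\rangle|^2\ge\theta/2 .$$

*Proof.* Let $\Gamma=(w_i\cdot w_j)$ and $\Gamma_k=(\sqrt{\pi_i\pi_j}\,(w_i\cdot w_j)^k)$. Each $\Gamma_k$ is positive semidefinite with trace $1$, and $\Gamma_{k+1}$ is the entrywise product $\Gamma_k\circ\Gamma$. The entropies $H_k=-\operatorname{tr}\Gamma_k\log\Gamma_k$ lie in $[0,\log M]$. Hence some $k<K$ has $H_{k+1}-H_k\le\log(1/\theta)$.

Let $(\beta_a,v_a)$ and $(\beta'_b,v'_b)$ be orthonormal eigensystems of $\Gamma_k$ and $\Gamma_{k+1}$. Put $P_{ab}=v_b'^{\top}((v_av_a^\top)\circ\Gamma)v'_b$. The Schur product theorem gives $P_{ab}\ge0$. Moreover $\sum_bP_{ab}=1$ and $\sum_a\beta_aP_{ab}=\beta'_b$. By Jensen's inequality,
$$H_{k+1}-H_k=\sum_{a,b}\beta_aP_{ab}\log\frac{\beta_a}{\beta'_b}\ge-2\log\sum_{a,b}P_{ab}\sqrt{\beta_a\beta'_b}.$$
The last sum equals $\operatorname{tr}[(\Gamma_k^{1/2}\circ\Gamma)\Gamma_{k+1}^{1/2}]$, which is at most $\|\Gamma_k^{1/2}\circ\Gamma\|_{\rm F}$. Therefore
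$$\sum_{i,j}(\Gamma_k^{1/2})_{ij}^2\,(w_i\cdot w_j)^2\ge\theta.$$
The weights $(\Gamma_k^{1/2})^2_{ij}$ sum to $1$. So the pairs with $(w_i\cdot w_j)^2\ge\theta/2$ carry weight at least $\theta/2$.

Finally, let $B$ map the $i$-th basis vector to $\sqrt{\pi_i}\,h_k(w_i\cdot{})$. Then $B^*B=\Gamma_k$. In the polar decomposition $B=O\Gamma_k^{1/2}$, the columns $\phi_j$ of the partial isometry $O$ are Bessel. They satisfy $\sqrt{\pi_i}\langle h_k(w_i\cdot{}),\phi_j\rangle=(\Gamma_k^{1/2})_{ij}$. ∎

*Proof of Proposition S3.* Let $R=n^{1/8}$ and $t_*=\lfloor3\log M/\log n\rfloor+1$. Note that $D/R^2\le n^{-1/5}$. For $0\le t\le t_*$, let $\Theta_t$ be the supremum of $\mathcal E^D_\Lambda(G_\Phi)$ over all $\Lambda$ and $\Phi$ such that:

- $\Lambda$ has at most $Mn^{-t/3}$ points, all of norm at most $M$;
- their pairwise squared distances are at least $64(1-R^{-2})^tD\log M$;
- $\Phi$ is $2^{-n}n^{4t}$-small and $\|\Phi\|_*\le1$.

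We have $\Theta_{t_*}=0$ because $\Lambda$ is then empty. For every $t\le t_*$, the squared distances are at least $32D\log M$ and the fields are $2^{-n/2}$-small. Fix $t<t_*$ and such a pair $(\Lambda,\Phi)$, and write $G=G_\Phi$.

*Step 1: spreading the directions.* For a subspace $V$, let $\lambda_\perp$ be the projection of $\lambda$ on $V^\perp$. We claim that some $V$ of dimension $v\le\sqrt n\log(1+M^2)$ satisfies
$$\sum_{\lambda\in\Lambda}\frac{(\lambda_\perp\cdot w)^2}{1+|\lambda_\perp|^2}\le\frac{|\Lambda|}{\sqrt n}\qquad\text{for all unit vectors }w. \tag{S2}$$
Start with $V=\{0\}$. If (S2) fails, it fails for some $w\in V^\perp$. Adding $w$ to $V$ decreases $\sum_\lambda\log(1+|\lambda_\perp|^2)$ by more than $|\Lambda|/\sqrt n$. This sum is nonnegative and initially at most $|\Lambda|\log(1+M^2)$, which proves the claim.

*Step 2: low frequencies.* Let $\Lambda_0=\{\lambda\in\Lambda:|\lambda_\perp|\le R\}$ and $\mathsf B=\{z:|z_V|^2\le n/10\}$, where $z_V$ is the projection of $z$ on $V$. We have $\gamma(\mathsf B^c)\le2^{v/2}e^{-n/40}\le e^{-n/50}$. By (G1),
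$$\mathcal E^D_{\Lambda_0}(G1_{\mathsf B^c})\le Me^{-n/(100D)}\le1/n.$$

Let $S$ be multiplication by $1/M$ on $V$ and by $1/R$ on $V^\perp$. Write $Tf(z)=\mathbb E_uf(Cz+Su)$. This self-adjoint Markov operator is the tensor product of two Ornstein–Uhlenbeck operators. On $\Lambda_0$ we have $|\langle e_{S\lambda},1\rangle|^2=e^{-|S\lambda|^2}\ge e^{-2}$. Lemma S4 with the single filter $\phi=1$, followed by Lemma S1, gives
$$e^{-2}\,\mathcal E^D_{\Lambda_0}(G1_{\mathsf B})\le4\|T(G1_{\mathsf B})\|^2+20n^{-1/5}.$$

Consider $f=|\Phi_x|1_{\mathsf B}$. Write $f=f_1+f_2$, where $f_1$ is the part of $f$ on those fibres $\{z_V=y\}$ in which $\{f\ne0\}$ has conditional measure at most $2^{-n/4}$. Applying (G1) in each fibre gives
$$\|Tf_1\|^2\le2^{-n/(8R^2)}\|f\|^2.$$
The remaining values of $y$ have Gaussian measure at most $2^{-n/4}$ and satisfy $|y|^2\le n/10$. On such values, the kernel of $T_{1-M^{-2}}$ with respect to the Gaussian measure of $V$ is at most $M^ve^{n/20}$. Hence
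$$\|Tf_2\|^2\le M^ve^{n/20}\,2^{-n/4}\|f\|^2.$$
Since $v\log M=n^{1/2+o(1)}$, we obtain $\|Tf\|^2\le\|f\|^2/n$. Inequality (S1) for $T^2$ then gives $\|T(G1_{\mathsf B})\|^2\le2/n$. Altogether,
$$\mathcal E^D_{\Lambda_0}(G)=O(n^{-1/5}).$$

*Step 3: high frequencies.* The rest of $\Lambda$ is covered by at most $\log_2M$ shells
$$\Sigma=\{\lambda\in\Lambda:R'<|\lambda_\perp|\le2R'\},\qquad R'\ge R.$$
Fix a shell with $\mathcal E^D_\Sigma(G)>0$. Let $S$ be $1/R'$ times the projection on $V^\perp$. Apply Lemma S6 to the vectors $w_\lambda=\lambda_\perp/|\lambda_\perp|$ with the weights $\pi_\lambda=\mathcal E^D_{i\lambda}(G)/\mathcal E^D_\Sigma(G)$. For $j\in\Sigma$ put
$$\Lambda_j=\{\lambda\in\Sigma:(w_\lambda\cdot w_j)^2\ge\theta/2\}.$$
By (S2), $|\Lambda_j|\le4|\Lambda|/(\theta\sqrt n)\le n^{-1/3}|\Lambda|$. So $C\Lambda_j$ satisfies the conditions defining $\Theta_{t+1}$. The fields $\Phi^j$ of Lemma S5 are $2^{-n}n^{4(t+1)}$-small, as required.

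Since $1<|S\lambda|\le2$ on $\Sigma$, (G2) gives
$$|\langle e_{S\lambda},\phi_j\rangle|^2\ge\frac{e^{-4}}{K!}\,|\langle h_k(w_\lambda\cdot{}),\phi_j\rangle|^2.$$
Lemmas S6, S4, S5 and S1 now yield
$$\begin{aligned}
\frac{\theta e^{-4}}{2K!}\,\mathcal E^D_\Sigma(G)&\le4\sum_j\Big(\mathcal E^D_{C\Lambda_j}(G_{\Phi^j})+\mathcal E^D_{C\Lambda_j}(E_j)\Big)+20n^{-1/5}\\
&\le4e^4(2\log n)^K\,\Theta_{t+1}+\frac{16\cdot3^K}n+20n^{-1/5}.
\end{aligned}$$

*Step 4: iteration.* Summing over $\Lambda_0$ and the shells gives $\Theta_t\le Q\,(\Theta_{t+1}+n^{-1/5})$, where $Q\ge1$ and
$$\log Q=O\big((\log n)^{\kappa/2}\log\log n\big).$$
Since $t_*=O((\log n)^{\kappa-1})$ and $3\kappa/2-1<1$, we have $t_*\log Q=o(\log n)$. Thus $\Theta_0\le t_*Q^{t_*}n^{-1/5}=n^{-1/5+o(1)}$. ∎

### S3.2 From few derivatives to few frequencies

In this section, $\mathcal W$ is a complex space of polynomials on $\mathbb R^p$ that is stable under all $\partial_j$ and all $J_k$. Its dimension and the degrees of its elements are at most $N$.

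For $t\in(0,1/2]$, $c=\sqrt{1-t}$ and $\zeta\in\mathbb C^p$, define
$$G_{t,\zeta}(z)=\mathbb E_u\big[G(cz+\sqrt t\,u)\,e^{\zeta\cdot u-\zeta\cdot\zeta/2}\big].$$
We have
$$\mathbb E_\zeta\langle F_{t,\zeta},G_{t,\zeta}\rangle=\langle F,G\rangle,\qquad\mathbb E_\zeta\,\mathcal E^D_{c\alpha}(G_{t,\zeta})\le\mathcal E^{2D}_\alpha(G). \tag{S3}$$
The first identity is (G3). For the second, the substitution $G\mapsto G(cz+\sqrt t\,u)$ intertwines $U_\alpha$ with $U_{c\alpha}\otimes U_{\sqrt t\alpha}$. By (G3) and (G2), the left side therefore equals $\sum_k(rc^2+t)^k\|J_kU^*_\alpha G\|^2$, and $rc^2+t\le1-\frac1{2D}$.

The next lemma replaces any bound on the weights.

**Lemma S7.** *If $F\in\mathcal W^d$ and $\|F\|=1$, there is $t\in(0,1/2]$ such that*
$$\mathbb E_\zeta\min_{\alpha\in\mathbb C^p}\|(\nabla-\alpha)F_{t,\zeta}\|^2\le2\log N .$$

*Proof.* All operators in this proof act on $\mathcal W$, and adjoints are taken in $\mathcal W$. The operators $A_j=\partial_j$ commute and are nilpotent, and $\sum_jA_j^*A_j=\sum_kkJ_k$. Put $\mathcal L(Y)=\sum_jA_jYA_j^*$. By (G2), $\sum_jA_j^*T_yA_j=\frac{d}{dy}T_y$. Taylor's formula then gives
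$$\operatorname{tr}\big(T_y\,e^{y'\mathcal L}(Y)\big)=\operatorname{tr}(T_{y+y'}Y).$$

Let $Y=\sum_lF_lF_l^*$, where the $F_l$ are the coordinates of $F$. For $\xi\in\mathbb C^p$ and $\eta=(1-t)/2$, define
$$\rho_t(\xi)=T_{\sqrt\eta}\;e^{\eta\mathcal L}\big(e^{\xi\cdot A}Ye^{\bar\xi\cdot A^*}\big)\;T_{\sqrt\eta}.$$
Let $B_j=A_j/\sqrt\eta$. Direct differentiation gives
$$\partial_{\xi_j}\rho=B_j\rho,\qquad\partial_{\bar\xi_j}\rho=\rho B_j^*,\qquad\partial_t\rho=-\frac12\sum_j\Big(B_j\rho B_j^*+\frac{B_j^*B_j\rho+\rho B_j^*B_j}2\Big).$$

Since $F$ is a polynomial, $F_{t,\zeta}=T_ce^{\xi\cdot A}F$ with $\xi=\sqrt t\,\zeta$. The trace identity shows that $m(\xi):=\operatorname{tr}\rho_t(\xi)=\|F_{t,\zeta}\|^2$. Computing $\sum_j(\partial_{\xi_j}\partial_{\bar\xi_j}m-|\partial_{\xi_j}m|^2/m)$ from each of these two expressions gives
$$\mathcal V_t(\xi):=\sum_j\min_{\beta_j\in\mathbb C}\operatorname{tr}\big[(B_j-\beta_j)\rho(B_j-\beta_j)^*\big]=c^{-2}\min_\alpha\|(\nabla-\alpha)F_{t,\zeta}\|^2 .$$
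It therefore suffices to show that
$$\int_0^{1/2}\mathbb E\,\mathcal V_t(\sqrt t\,\zeta)\,dt\le\operatorname{tr}(Y)\log N. \tag{S4}$$

Adding a positive multiple of the identity to $Y$ can only increase $\mathcal V_t$. Letting this multiple tend to zero, we may assume that $Y$ is positive definite. Then $\rho_t(\xi)$ is polynomial in $\xi$. Its determinant is bounded below, because $\det e^{\xi\cdot A}=1$ and $e^{\eta\mathcal L}(Y')\succeq Y'$ for $Y'\succeq0$. All the derivatives below thus have polynomial growth.

Let
$$H(\rho)=-\operatorname{tr}\big[\rho\log(\rho/\operatorname{tr}\rho)\big]\in[0,\operatorname{tr}(\rho)\log N].$$
By the heat equation, $\frac d{dt}\mathbb EH(\rho_t(\sqrt t\zeta))$ is the expectation of $(\partial_t+\sum_j\partial_{\xi_j}\partial_{\bar\xi_j})H(\rho)$. We evaluate this in an eigenbasis of $\rho$, with eigenvalues $\rho_a$. Put $\tilde B_j=B_j-\operatorname{tr}(B_j\rho)/\operatorname{tr}\rho$, which attains the minimum in $\mathcal V_t$.

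The first derivative of $H$ in a direction $E$ is $-\operatorname{tr}[E\log(\rho/\operatorname{tr}\rho)]$. We apply it to $E=\partial_t\rho+\sum_jB_j\rho B_j^*$. The diagonal entries of $B_j$ cancel, and the contribution is
$$\frac12\sum_{j,a,b}|(\tilde B_j)_{ab}|^2\,\rho_b\log\frac{\rho_b}{\rho_a}.$$
The second derivative of $H$ in the directions $(E,E^*)$ is
$$-\sum_{a,b}|E_{ab}|^2\,\frac{\log\rho_b-\log\rho_a}{\rho_b-\rho_a}+\frac{|\operatorname{tr}E|^2}{\operatorname{tr}\rho}.$$
It is unchanged when a multiple of $\rho$ is added to $E$. We may therefore replace $E=B_j\rho$ by the traceless matrix $\tilde B_j\rho$. Adding the two contributions gives
$$\Big(\partial_t+\sum_j\partial_{\xi_j}\partial_{\bar\xi_j}\Big)H(\rho)=-\sum_{j,a,b}|(\tilde B_j)_{ab}|^2\rho_b\cdot\frac{\rho_a+\rho_b}2\cdot\frac{\log\rho_b-\log\rho_a}{\rho_b-\rho_a}.$$
The logarithmic mean is at most the arithmetic mean, so the right side is at most $-\mathcal V_t$. Integrating in $t$, and using $H\ge0$ and $H(\rho_0(0))\le\operatorname{tr}(Y)\log N$, proves (S4). ∎

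**Lemma S8.** *Let $\Omega\subset\mathbb R^p$ have at most $M$ points, and let $b_1>0$ and $A>3$. There are at most $KM^{1/K}$ pairs $(\Lambda,b)$, with $\Lambda\subset\Omega$ and $b_1\le b\le b_1A^K$, such that:*

- *in each pair, the points of $\Lambda$ are more than $(A-1)b$ apart;*
- *each point of $\Omega$ is within $2b$ of $\Lambda$ for some pair.*

*Proof.* Let $m_j(\omega)$ be the number of points of $\Omega$ within $b_1A^j$ of $\omega$. Give each $\omega\in\Omega$ a level $j\in\{0,\dots,K-1\}$ with $m_{j+1}(\omega)\le M^{1/K}m_j(\omega)$.

For each $j$, put $b=b_1A^j$ and choose a maximal set of points of level $j$ that are more than $2b$ apart. List these points by decreasing $m_j$. Consider one of them, $\lambda$, together with the earlier ones within $(A-1)b$ of it. Their balls of radius $b$ are disjoint, lie within $Ab$ of $\lambda$, and each contain at least $m_j(\lambda)$ points of $\Omega$. So there are at most $M^{1/K}$ of them, including $\lambda$. Greedy colouring splits the chosen points into at most $M^{1/K}$ sets with the required separation. ∎

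**Proposition S9.** *Let $F\in\mathcal W^d$, and let $\Phi$ be a $2^{-n}$-small field with $\sum_x|\Phi_x|\le1$ everywhere. Then $|\langle F,G_\Phi\rangle|\le3n^{-1/100}\|F\|$.*

*Proof.* Assume $\|F\|=1$. Write $G=G_\Phi$, $\epsilon=n^{-1/100}$ and $k_0=2\epsilon^{-2}\log N$. Take $t$ from Lemma S7 and drop it from the notation. Let $V_\zeta$ be the minimum in that lemma. It is attained at $\alpha_\zeta=\langle\nabla F_\zeta,F_\zeta\rangle/\|F_\zeta\|^2$, and $|\alpha_\zeta|\le\sqrt N$ by the degree bound. By (G4) and (G2),
$$V_\zeta=\sum_kk\,\|J_kU^*_{\alpha_\zeta}F_\zeta\|^2 .$$

Call $\zeta$ *good* if $V_\zeta\le k_0\|F_\zeta\|^2$. For good $\zeta$ let $P_\zeta=\sum_{k\le k_0}J_kU_{\alpha_\zeta}^*F_\zeta$, and otherwise let $P_\zeta=0$. In both cases $\|F_\zeta-U_{\alpha_\zeta}P_\zeta\|^2\le V_\zeta/k_0$, whose mean is at most $\epsilon^2$.

Say that a pair $(\alpha,D)$ *covers* $\zeta$ if $D\ge1+(\sqrt{k_0}+|\alpha-\alpha_\zeta|)^2$. Suppose that a finite family $\mathcal P$ of pairs covers all good $\zeta$. Then (S3), Lemma S2 and Cauchy–Schwarz give
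$$|\langle F,G\rangle|\le\epsilon+\Big(e\sum_{(\alpha,D)\in\mathcal P}\mathcal E^{2D}_{\alpha/c}(G)\Big)^{1/2}. \tag{S5}$$
We now construct $\mathcal P$.

*Few centres suffice.* For good $\zeta$, Jensen's inequality gives
$$\mathcal E^{k_0}_{\alpha_\zeta}(F_\zeta)\ge(1-1/k_0)^{k_0}\|F_\zeta\|^2\ge\|F_\zeta\|^2/4.$$
Since $F_\zeta\in\mathcal W^d$, the quadratic form $\mathcal E^{k_0}_{\alpha_\zeta}$ has trace at least $1/4$ on $\mathcal W$. Let $b_0^2=8k_0\log M$. If $8N+1$ good centres $\alpha_\zeta$ were pairwise at least $b_0$ apart, Lemma S1 would bound the sum of these traces by $2N$, a contradiction. So there is a set $\mathcal A$ of at most $8N$ good centres such that every good centre is within $b_0$ of $\mathcal A$.

*Centres with large real part.* Let $b_1^2=10b_0^2\log(M/\epsilon^2)$. For each $\alpha\in\mathcal A$ with $|\operatorname{Re}\alpha|\ge b_1$, put $(\alpha,5b_0^2)$ in $\mathcal P$. This pair covers every good $\zeta$ with $|\alpha_\zeta-\alpha|\le b_0$.

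Since $|G|\le1$, we have $|U^*_{a+i\lambda}G|\le U_{-a}1$ pointwise. Hence, for every $D\ge2$,
$$\mathcal E^D_{a+i\lambda}(G)\le\langle T_rU_{-a}1,U_{-a}1\rangle=e^{-|a|^2/D}.$$
These pairs therefore contribute at most $\epsilon^2$ to the sum in (S5).

*The other centres.* Apply Lemma S8 to the imaginary parts of the remaining points of $\mathcal A$, with $A=1+60\sqrt{\log M}$. For each resulting $(\Lambda,b)$ and each $\lambda\in\Lambda$, put $(i\lambda,26b^2)$ in $\mathcal P$. These pairs cover the remaining good $\zeta$, because $\sqrt{k_0}+b_0+b_1+2b\le5b$.

Each $(\Lambda,b)$ contributes $\mathcal E^{52b^2}_{\Lambda/c}(G)$ to the sum. We have $b\le n^{1/100+o(1)}$, so $52b^2\le n^{1/40}$. The points of $\Lambda/c$ have norm at most $\sqrt{2N}\le M$. Their squared distances are at least $3600\,b^2\log M\ge64\cdot52\,b^2\log M$. Proposition S3 thus bounds each contribution by $n^{-1/5+o(1)}$, and there are $n^{o(1)}$ contributions.

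Inequality (S5) now gives $|\langle F,G\rangle|\le\epsilon+\big(e(\epsilon^2+n^{-1/5+o(1)})\big)^{1/2}\le3\epsilon$. ∎

### S3.3 Proof of Theorem 1

We add one latent coordinate, on which $g$ does not depend, so that $X$ can be realized as a measurable function of $Z$. Put $\Phi_x=1_{\{X=x\}}\operatorname{sign}(g\cdot x)$. This field satisfies the assumptions of Proposition S9, and $\mathbb E|g(Z)\cdot X|=\langle g,G_\Phi\rangle$.

Let $\vartheta=L^{-8}$. We claim that
$$\|g-T_{\cos\vartheta}\,g\|_1\le6L^{-2}(1+\|g\|). \tag{S6}$$

*Case (a).* Let $Z_y=Z\cos y+Z'\sin y$, where $Z'$ is an independent copy of $Z$, and let $\vartheta_0=L^{-6}$. The map $g$ is affine on each cell of an arrangement of at most $L^2$ hyperplanes. The closed curve $(Z_y)$ is stationary in $y$, and almost surely meets each hyperplane at most twice per period. So the arc $|y|\le\vartheta_0$ meets some hyperplane with probability at most $L^2\vartheta_0=L^{-4}$. By Cauchy–Schwarz, this event contributes at most $2L^{-2}\|g\|$ to $\mathbb E|g(Z_\vartheta)-g(Z)|$.

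Outside this event, $g$ coincides with one affine map on the whole arc. We have
$$Z_\vartheta-Z=\beta_+(Z_{\vartheta_0}-Z)+\beta_-(Z_{-\vartheta_0}-Z),$$
where
$$\beta_+-\beta_-=\frac{\sin\vartheta}{\sin\vartheta_0},\qquad\beta_++\beta_-=\frac{1-\cos\vartheta}{1-\cos\vartheta_0}.$$
Thus $|\beta_+|+|\beta_-|\le2\vartheta/\vartheta_0=2L^{-2}$. The values of $g$ satisfy the same linear relation, so this part contributes at most $4L^{-2}\|g\|$. Jensen's inequality gives (S6).

*Case (b).* The Jacobian of $g$ has rank at most $W$ and operator norm at most $L$, so $\|\nabla g\|^2\le L^3$. By (G2),
$$\|g-T_{\cos\vartheta}g\|^2\le(1-\cos\vartheta)\|\nabla g\|^2\le L^{-13},$$
which implies (S6).

Now let $F=\sum_{k\le L^{17}}J_kT_{\cos\vartheta}\,g$. Then $\|F\|\le\|g\|$ and $\|F-T_{\cos\vartheta}g\|\le e^{-L/2}\|g\|$. The projection $J_k$ maps $\sigma_i(w_i\cdot{})$ to a multiple of $h_k(w_i\cdot{})$. Hence $F\in\mathcal W^d$, where
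$$\mathcal W=\operatorname{span}\{h_k(w_i\cdot{}):i\le W,\ k\le L^{17}\}.$$
This space satisfies the assumptions of Section S3.2. Since $|G_\Phi|\le1$, Proposition S9 gives
$$\langle g,G_\Phi\rangle\le3n^{-1/100}\|g\|+7L^{-2}(1+\|g\|)\le\delta(1+\|g\|).\qquad∎$$

### S3.4 Proofs of the corollaries

Any coupling of $g_\#\gamma_p$ and $\nu$ lifts to a coupling of $\gamma_p$ and $\nu$, so Theorem 1 applies to it.

*Proof of Corollary 2.* With $y=\|g\|$, every coupling satisfies
$$\mathbb E|g(Z)-X|^2\ge1+y^2-2\delta(1+y)\ge1-2\delta-\delta^2\ge1-3\delta.\qquad∎$$

*Proof of Corollary 3.* We use the powering construction of Alon et al. (1992). Let $\mathbb F$ be the field with $n^2$ elements and let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be its trace. For $b\in\{0,1\}^n$ put $P_b(y)=\sum_ib_iy^{i-1}$ and
$$x_b=d^{-1/2}\big((-1)^{\operatorname{Tr}(y'P_b(y))}\big)_{(y,y')\in\mathbb F^2}.$$
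For $b\ne b'$, the inner product $x_b\cdot x_{b'}$ is the fraction of $y\in\mathbb F$ with $P_b(y)=P_{b'}(y)$. This is at most $(n-1)/n^2$. So the uniform measure $\nu_n$ on the vectors $x_b$ is $n$-multimodal. Part 2 follows from Corollary 2 applied with an exponent $\kappa'\in(\kappa,4/3)$.

For part 1, the $j$-th coordinate of $x_b$ has the form $d^{-1/2}(-1)^{m_j\cdot b}$ with $m_j\in\{0,1\}^n$. Let $\tau=2n/\varepsilon^2$. The first hidden layer computes $\tilde b_i=(\tau z_i)_+-(\tau z_i-1)_+$. The $j$-th output is $d^{-1/2}\psi(m_j\cdot\tilde b)$, where
$$\psi(y)=1-2y_++4\sum_{l=1}^{n-1}(-1)^{l+1}(y-l)_+ .$$
On $[0,n]$ we have $|\psi|\le1$, and $\psi(l)=(-1)^l$ at the integers. The output therefore lies in the unit ball. It equals $x_b$, with $b_i=1_{\{z_i>0\}}$, unless some $z_i$ lies in $(0,1/\tau)$. That event has probability at most $n/(2\tau)$, so $\mathbf W_2^2\le2n/\tau=\varepsilon^2$. ∎

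*Proof of Corollary 4.* Let $\Psi$ be the standard normal distribution function. Compose
$$z\mapsto(\Psi(n^3z_i))_{i\le n}\qquad\text{with}\qquad b\mapsto d^{-1/2}(\cos(\pi m_j\cdot b))_{j\le d}.$$
These maps have Barron constants $O(n^4)$ and $O(\sqrt{nd})$. Let $\nu_n'$ be the resulting law. The coupling $b_i=1_{\{z_i>0\}}$ gives
$$\mathbf W_2^2(\nu_n',\nu_n)\le\pi^2n^2\,\mathbb E\,\Psi(-n^3|Z_1|)=O(1/n).$$

Now let $g$ have Barron constant at most $P=\exp((\log d)^\kappa)$. We use Maurey's sampling argument, as in Barron (1993). The map $(g-g(0))/P$ is an average of maps $z\mapsto\operatorname{Re}[a(e^{i\omega\cdot z}-1)]/|\omega|$ with $a\in\mathbb C^d$ and $|a|\le1$. Each of these is a sum of two neurons, is $1$-Lipschitz, and has $L^2(\gamma)$ norm at most $1$.

Some empirical average of $\lceil P^2n^2\rceil$ of them therefore gives a $P$-Lipschitz shallow generator within $1/n$ of $g$ in $L^2(\gamma)$. This generator is admissible for any exponent $\kappa'\in(\kappa,4/3)$ once $n$ is large. Corollary 2 and the triangle inequality conclude. ∎

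*Proof of Corollary 5.* The first bound follows from $|g(Z)-X|\ge1-g(Z)\cdot X$.

For the second, take a maximal coupling of $g(Z)$ and $X+su$, where $u\sim\gamma_d$ is independent of $X$. If the two vectors agree and $s\,u\cdot X\ge-1/2$, then $g(Z)\cdot X\ge1/2$. By Theorem 1 and Markov's inequality, this has probability at most $2\delta(1+\|g\|)$. Finally, $\mathbb P(s\,u\cdot X<-1/2)\le e^{-1/(8s^2)}$. ∎
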